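# Exact numbers of exchanged constraints in tilted random linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the $n$ binding constraints of the random linear program $\max_{Ax\le\mathbf 1}c^Tx$ are replaced when $c$ is rotated by an angle $\theta$. For $A\in\mathbb R^{m\times n}$ with iid standard normal entries and $m/n\to\alpha>2$, we determine this number $K$ at every scale of $\theta=\theta_n$. Let $\kappa$ be the upper $1/\alpha$ quantile of the standard normal law, let $2\xi$ be the limiting mean width of $\{x:Ax\le\mathbf 1\}$, and set
$$\tau=\kappa^2\xi(1+\xi^2)\,n^{3/2}\theta .$$
For fixed $\tau$, the count $K$ has a limit law that does not depend on $\alpha$. If $\tau\to\infty$, however slowly, and $\theta\to0$, then in probability
$$K\sim\Big(\frac{3\tau^2}{4\pi}\Big)^{1/3}.$$
For fixed $\theta$, one scalar equation gives the limit of $K/n$. We also find how far the optimal vertex moves, and the norm of the polyhedron's Steiner point.

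**Index Terms:** Random linear programs; Optimal basis; Sensitivity; Scaling limits.

## 1 Introduction

Consider the linear program
$$\max_{x\in\mathbb R^n}\ c^Tx\qquad\text{subject to}\qquad Ax\le\mathbf 1,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has iid standard normal entries. Stojnic [18] showed that, for unit $c$ and proportional dimensions, its value concentrates on an explicit constant $\xi$. This constant is half the mean width of $P=\{x:Ax\le\mathbf 1\}$. Judged by its optimal values in typical directions, $P$ therefore resembles a ball.

The optimizer $x(c)$, however, is a vertex, specified by a set $B(c)$ of $n$ binding constraints called the optimal basis. For two cost vectors we study
$$K=|B(c)\setminus B(c')|,\qquad D=|x(c)-x(c')|,$$
where $|\cdot|$ denotes cardinality or the Euclidean norm. Any pivoting method that starts from the solution for $c$ needs at least $K$ steps to solve the program for $c'$. On a ball, $D$ would be linear in the angle between $c$ and $c'$ for small angles. We will see that on $P$ it is much larger.

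### 1.1 Relevant prior work

The value of (1) is determined in [18] for bounded $m/n$. The case $m/n\to\infty$, including non-Gaussian entries, is treated in [5, 1].

Limit laws for perturbed solutions of a fixed linear program appear in [15, 16]. For random costs, [12, 13] bound the size of a perturbation that leaves the optimal vertex unchanged. The smallest reduced cost of a Gaussian program in standard form is studied in [7]. The factor $n^{3/2}$ is familiar from Borgwardt's count of shadow-vertex pivots for $m\gg n$ (see [8, 4]). Such counts measure the length of a path, whereas $K$ measures the distance between its ends.

The closest results concern the overlap of the solutions of two correlated convex problems. Celentano and Montanari [10] obtain it from a conditional Gordon inequality. Bellec and Koriyama [6] characterize it for smooth M-estimators by a scalar equation, of the same type as our fixed-angle equation (3). Their equation is a strict contraction. Ours degenerates at $\theta=0$, which produces the exponent $2/3$. These works fix the perturbation as $n\to\infty$. A result of that kind can determine $K$ only up to $o(n)$.

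In physics, Franz and Parisi [11] noted that a random linear programming model is marginally stable. The idea that the weakest forces and smallest gaps govern the response of such a system appears in Wyart's work [19]. A related cubic scaling for near-optimal combinatorial solutions was proposed by Aldous and Percus [2].

### 1.2 Our contribution

Theorem 1 determines $K$ for all angles. It gives a limit law while $K$ stays bounded, and sharp asymptotics for $K$ and $D$ as soon as $K$ diverges. To our knowledge, neither the limit law nor the asymptotics for $\theta_n\to0$ were known.

The main tool is a change of variables under which the two primal-dual solutions have a density at most polynomially larger than that of $m$ independent Gaussian points in the plane. The exchanged constraints become the points in two thin wedges, and these can be counted down to polylogarithmic size. Smaller scales are reached through a local linear program that involves neither $n$ nor $\alpha$.

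## 2 The problem setup

Let $\varphi$ be the standard normal density, in any dimension, and let $\bar\Phi=1-\Phi$ be the normal tail. We assume $m/n\to\alpha>2$. For finite $n$, all constants are evaluated with $m/n$ in place of $\alpha$. Define
$$\alpha\bar\Phi(\kappa)=1,\quad \rho=\alpha\varphi(\kappa),\quad \xi=\sqrt{\rho/\kappa-1},\quad\beta=\kappa\xi,\quad \tau=\rho\beta n^{3/2}\theta .$$
For independent standard normals $G,G'$, put $G_\psi=G\cos\psi+G'\sin\psi$ and
$$\delta(\psi)=\alpha\,\mathbb P(G<\kappa<G_\psi)=\frac{\alpha}{2\pi}\int_0^\psi e^{-\kappa^2/(1+\cos s)}ds,\qquad F(\psi)=\alpha\,\mathbb E(G-\kappa)_+(G_\psi-\kappa)_+ .$$
Then $F(0)=1-\beta^2>0$ and $F(\pi)=0$. Gaussian integration by parts gives $F'(\psi)=-(1-\delta(\psi))\sin\psi$. Hence, for $\theta\in(0,\pi]$, the equation
$$\int_0^\psi\delta(s)\sin s\,ds=\beta^2(1-\cos\theta)\tag{2}$$
is equivalent to
$$\cos\psi=F(\psi)+\beta^2\cos\theta,\tag{3}$$
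and it has a unique root $\psi_\theta\in(0,\pi)$.

**Goal.** Find the law of $K$ for bounded $\tau$, and show that whenever $\tau\to\infty$,
$$K\sim n\,\delta(\psi_\theta),\qquad D\sim\frac2\kappa\sin\frac{\psi_\theta}2 .\tag{4}$$
Here $\sim$ means that the ratio tends to one. Since $\delta(\psi)\sim\rho\psi/\sqrt{2\pi}$ near zero, for $\theta\to0$ the relations (4) read
$$K\sim\Big(\frac{3\tau^2}{4\pi}\Big)^{1/3},\qquad D\sim\frac{\sqrt{2\pi}\,K}{\rho\kappa n}.\tag{5}$$

We write $L=\log n$, and $C$ denotes a constant that may change between occurrences. An event is *negligible* if its probability is $O(1/n)$.

Gordon's inequality [14] gives
$$\mathbb E\min_{|u|=1}\max_{\lambda\ge0,\,|\lambda|=1}\lambda^TAu\ge\sqrt{m/2}-\sqrt n-o(\sqrt n).$$
For $x\in P$ and such $\lambda$ we have $\lambda^TAx\le\sqrt m$. By Gaussian concentration, outside a negligible event,
$$\max_{x\in P}|x|\le C,\qquad\|A\|\le C\sqrt n.\tag{6}$$
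When (1) is bounded, its optimizer is almost surely unique, with exactly $n$ binding constraints and positive multipliers on them. If either program is unbounded, we set $K=D=\infty$.

Until the last part of the proof of Theorem 1, we use *Gaussian costs*. This means that $c,\tilde c$ are independent standard normal vectors, independent of $A$, and
$$c'=c\cos\theta+\tilde c\sin\theta,\qquad n^{-2}\le\theta\le\pi-1/C .$$

## 3 Handling two optimal vertices via a Gaussian change of variables

The argument has four steps:

1. represent the two solutions algebraically;
2. determine their Gaussian counterpart;
3. handle the counterpart;
4. reach the smallest scales.

### 1) Algebraic representation

Let $x,x'$ be the two optimizers, $B,B'$ their bases, and $\lambda,\lambda'\in\mathbb R^m_+$ their multipliers. Append the rows $c^T,\tilde c^T$ to $A$ to form $\hat A$. Since $c=A^T\lambda$ and $c'=A^T\lambda'$, the vectors
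$$\hat\lambda=(\lambda,-1,0),\qquad\hat\lambda'=(\lambda',-\cos\theta,-\sin\theta)$$
lie in $\ker\hat A^T$. Let $\hat\lambda'_\perp$ be the component of $\hat\lambda'$ orthogonal to $\hat\lambda$.

Quantities involving the second solution are defined below on $\{1\le K<\infty\}$, where $x,x'$ are almost surely linearly independent. Write
$$x=u/t,\qquad x'=(p_1u+u')/t',\qquad p_0=t'-p_1t,$$
with $u,u'$ orthonormal and $t,t'>0$. The rescaled slacks are $\sigma=t(\mathbf 1-Ax)$ and $\sigma'=t'(\mathbf 1-Ax')$.

We rescale the multipliers randomly. Take two $\chi_{n+1}$ variables $\chi,\chi'$ and a standard normal $G_0$, independent of each other and of everything else. Set
$$b=\chi/|\hat\lambda|,\quad b'=\chi'/|\hat\lambda'_\perp|,\quad\hat\ell=b\hat\lambda,\quad\hat\ell'=b'\hat\lambda',\quad\hat v=\hat\ell'-p_2\hat\ell,$$
where $p_2$ is chosen so that $\hat v^T\hat\ell=G_0|\hat\ell|$. Thus $|\hat\ell|=\chi$ and $|\hat v|^2=\chi'^2+G_0^2$.

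Put $\ell=b\lambda$, $\ell'=b'\lambda'$ and $S=\mathbf 1^T\ell$, and name the coordinates
$$\hat Au=(y,h,z),\qquad\hat Au'=(y',h',z'),\qquad\hat v=(v,-d_1,-d_2).$$
In particular,
$$d_1=b'\cos\theta-p_2b,\qquad d_2=b'\sin\theta.\tag{7}$$
The new variables are
$$g=y+\ell,\qquad g'=y'+v,\qquad\zeta=(h-b,\ z,\ h'-d_1,\ z'-d_2).$$

**Lemma 1** (Algebraic representation). *We have $\ell=(g-t\mathbf 1)_+$ and $\sigma=(g-t\mathbf 1)_-$. Also $\ell'=w_+$ and $\sigma'=w_-$, where*
$$w=g'-p_0\mathbf 1-p_1\sigma+p_2\ell.\tag{8}$$
*Moreover $bh=tS$, and*
$$bh'=p_0S-\ell^T\sigma',\tag{9}$$
$$d_1h+d_2z=t\,\mathbf 1^Tv-\sigma^T\ell',\tag{10}$$
$$d_1h'+d_2z'=p_0\mathbf 1^Tv+p_1\sigma^T\ell'+p_2\ell^T\sigma',\tag{11}$$
$$|\hat Au|^2+|\hat Au'|^2+|\hat\ell|^2+|\hat v|^2=|g|^2+|g'|^2+|\zeta|^2.\tag{12}$$

*Proof.* By definition, $y=t\mathbf 1-\sigma$ and $y'=p_0\mathbf 1+p_1\sigma-\sigma'$. Complementary slackness gives the first assertions. The remaining ones express the orthogonality of $\hat\ell,\hat v$ to $\hat Au,\hat Au'$. ∎

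### 2) Determining the Gaussian counterpart

We use the Kac–Rice formula [3, Ch. 6] for the linear system with matrix $\mathsf M=A_B$, or $\mathsf M=\mathrm{diag}(A_B,A_{B'})$ with $B\ne B'$. For fixed index sets and Borel $f\ge0$, it states that
$$\mathbb Ef(A,\mathsf M^{-1}\mathbf 1)=\int p_{\mathsf M\mathbf x}(\mathbf 1)\,\mathbb E\big[\,|\det\mathsf M|\,f(A,\mathbf x)\,\big|\,\mathsf M\mathbf x=\mathbf 1\big]\,d\mathbf x.\tag{13}$$
Here $p_{\mathsf M\mathbf x}$ is the density of $\mathsf M\mathbf x$, and $\mathbf x$ ranges over nonzero vectors or linearly independent pairs, respectively.

We also need three elementary facts.

- If $V$ is $n\times j$ of full rank and the columns of $O$ form an orthonormal basis of its orthogonal complement, then $\det[V,H]^2=\det(V^TV)\det(O^TH)^2$.
- A $j\times j$ standard normal determinant has second moment $j!$ and fourth moment $j!(j+2)!/2$.
- With $Z_j=\int_0^\infty s^je^{-s^2/2}ds$, the sphere $\mathbb S^j$ has area $(2\pi)^{(j+1)/2}/Z_j$, and $Z_jZ_{j+1}=j!\sqrt{\pi/2}$.

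**Lemma 2** (One vertex). *On the event that (1) is bounded, $(t,b,g)$ has density*
$$2t\,\big(n+S^2/b^2\big)\,\varphi(tS/b-b)\,\varphi(g)\tag{14}$$
*on $\{t>0,\ b>0,\ \#\{i:g_i>t\}=n\}$.*

*Write $A=[y,H]$ in an orthonormal basis beginning with $u$. Given $(B,x,\lambda,y,b)$, the rows of $H$ outside $B$ are independent standard normal vectors. They are independent of $H_B$, whose law is that of iid $N(0,Q)$ columns reweighted by $\det[\mathbf 1,H_B]^2$, with $Q=(\mathrm{Id}+\lambda_B\lambda_B^T)^{-1}$.*

*Proof.* Fix $B$, substitute $c=A_B^T\lambda_B$, and apply (13). Each operation contributes a factor $|\det A_B|$. Polar coordinates for $x$, combined with the density of $Ax$, give $|\mathbb S^{n-1}|\,t^{-1}\varphi(y)\,dt\,d\sigma_{B^c}$.

The density of $c$ is $\varphi(h)\varphi(H^T\lambda)$. Its second factor has mean $(\sqrt{2\pi}\,|\hat\lambda|)^{1-n}$, and it tilts the columns of $H_B$ to $N(0,Q)$. This proves the assertion about $H$.

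Under the tilted Gaussian law,
$$\mathbb E\det A_B^2=(n-1)!\,t^2\det Q\cdot\mathbf 1^TQ^{-1}\mathbf 1=(n-1)!\,t^2\,\frac{n+(\mathbf 1^T\lambda)^2}{|\hat\lambda|^2}.$$
Multiply by the conditional density $Z_n^{-1}|\hat\lambda|^{n+1}b^ne^{-|\hat\ell|^2/2}$ of $b$, and substitute $\lambda=\ell/b$. The powers of $|\hat\lambda|$ and the factor $b^n$ cancel. The constant is $\sqrt{2\pi}(n-1)!/(Z_{n-1}Z_n)=2$. Finally,
$$|y|^2+h^2+|\hat\ell|^2=|g|^2+(h-b)^2,$$
and different $B$ correspond to disjoint sets of $(t,g)$. ∎

For two vertices an upper bound is enough. Let $\omega=(t,t',p_1,p_2,b,b')$. By Lemma 1, $\zeta$ is a function of $(\omega,g,g')$.

**Lemma 3** (Two vertices). *On $\{1\le K<\infty\}$, after removing a negligible event, $(\omega,g,g')$ has density at most*
$$n^C\,\mathbb 1\{|\omega|\le n^C\}\,\varphi(g)\varphi(g')\varphi(\zeta).$$

*Proof.* We first obtain polynomial bounds outside a negligible event. By (6) and $\mathbf 1^T\lambda=c^Tx$, the norms of $x,x',y,y',\hat\lambda,\hat\lambda'$ are at most $n^C$. So are $t,b,b'$, because $t\le\|A\|$, $|\hat\lambda|\ge1$ and $|\hat\lambda'_\perp|\ge\sin\theta$. The same bound for $|p_2|$ follows from $p_2\hat\ell=b'\hat\lambda'-\hat v$.

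By (14), given $B$ and $t$, the $y_j$ with $j\notin B$ are iid normals conditioned to lie below $t$. We may therefore assume that they differ from each other and from $t$ by at least $n^{-4}$. On $B'$ we have $y'_i=t'-p_1y_i$, and $B'$ contains an index outside $B$. Hence $|p_1|,t'\le n^C$.

Now fix $B\ne B'$. Substitute $(c,c')=(A^T\lambda,A^T\lambda')$ and apply (13). Write $A=[y,y',H]$ in an orthonormal basis beginning with $u,u'$. After integrating over $u,u'$,
$$dx\,dx'=|\mathbb S^{n-1}||\mathbb S^{n-2}|\,(tt')^{-n-1}\,dt\,dt'\,dp_1 .$$
The pair $(Ax,Ax')$ has density $(tt')^m\varphi(y)\varphi(y')$. Its free coordinates contribute $(tt')^{n-m}d\sigma_{B^c}\,d\sigma'_{B'^c}$.

The density of $(c,c')$ factors over the coordinates. The first two give $\sin^{-2}\theta\,\varphi(h,z,h',z')$. Each of the other $n-2$ factors depends on one column of $H$ and has mean $(2\pi|\hat\lambda||\hat\lambda'_\perp|)^{-1}$. It tilts that column to a centered Gaussian with covariance at most $\mathrm{Id}$. Under the tilted law, Cauchy–Schwarz gives
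$$\mathbb E\big[\det A_B^2\det A_{B'}^2\big]\le|y|^4|y'|^4\,(n-2)!\,n! .$$
Thus $(t,t',p_1,\sigma_{B^c},\sigma'_{B'^c},\lambda_B,\lambda'_{B'})$ has density at most
$$n^C\,\frac{|\mathbb S^{n-1}||\mathbb S^{n-2}|\,(n-2)!\,n!}{(2\pi|\hat\lambda||\hat\lambda'_\perp|)^{n-2}}\;\varphi(\hat Au)\varphi(\hat Au').$$
The conditional density of $(b,b',p_2)$ is
$$Z_n^{-2}\,(|\hat\lambda||\hat\lambda'_\perp|)^{n+1}(bb')^n\,\frac{|\hat\ell|}{\sqrt{2\pi}}\,e^{-(|\hat\ell|^2+|\hat v|^2)/2}.$$
Multiply the two expressions and pass from $\lambda,\lambda'$ to $\ell,\ell'$, which cancels $(bb')^n$. The numerical factors combine to $O(n!/Z_n^2)=O(\sqrt n)$. The remaining powers of norms are at most $n^C$. By (12), the Gaussian factors combine to $\varphi(g)\varphi(g')\varphi(\zeta)$.

For fixed $\omega$, Lemma 1 shows that the map $(B,\ell,\sigma,B',\ell',\sigma')\mapsto(g,g')$ is injective and preserves volume. Summing over $B,B'$ therefore costs no further factor. ∎

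### 3) Handling the Gaussian counterpart

For $\Delta\subset\mathbb R^2$, let $N(\Delta)$ count the points $(g_i,g_i')$ in $\Delta$, and let $\gamma(\Delta)$ be its standard Gaussian measure. Call $(g,g')$ *typical* if all its coordinates lie in $[-L,L]$ and
$$|N(\Delta)-m\gamma(\Delta)|\le L\sqrt{m\gamma(\Delta)}+L^2\tag{15}$$
for every intersection $\Delta$ of at most three half-planes.

For iid Gaussian points, the Vapnik–Chervonenkis relative deviation inequalities [9, Thm 5.1] say that, with probability at least $1-m^Ce^{-s^2/4}$, all these sets satisfy $|N-m\gamma|\le s\sqrt{\max(N,m\gamma)}$. Such points are therefore typical with probability at least $1-e^{-L^2/C}$.

Call an outcome with $K\ge1$ *good* if (6) holds, $(g,g')$ is typical, $|\zeta|,|G_0|\le L$, and $\chi^2,\chi'^2$ are within $L\sqrt n$ of $n$. By Lemma 3, the outcomes with $K\ge1$ that are not good form a negligible event.

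For affine functions $f,f'$ on $\mathbb R^2$ and a half-plane $\mathcal H$,
$$\sum_i(f_+f'_+\mathbb 1_{\mathcal H})(g_i,g_i')=\int_0^\infty\!\!\int_0^\infty N(\{f>s,\ f'>s'\}\cap\mathcal H)\,ds\,ds'.\tag{16}$$
For typical points and bounded coefficients, this sum is within $O(L^3\sqrt n)$ of its Gaussian mean. In particular, $\#\{g_i>t\}=n$, $bh=tS$ and $|h-b|\le L$ give
$$t=\kappa+O(L/\sqrt n),\qquad S=(\rho-\kappa)n+O(L^3\sqrt n),\qquad b,h=\beta\sqrt n+O(L^3).\tag{17}$$

The typicality of $g$ alone and (17) hold outside a negligible event whether or not $K\ge1$. Indeed, by (14), the triple $(t,h-b,g)$ has density at most $2\|g\|_1\varphi(h-b)\varphi(g)$, supported on $0<t<\max_i g_i$. Since $c^Tx=h/t$, (17) also identifies our $\xi$ with the optimal value found in [18].

**Lemma 4** (Counting the exchanges). *The following hold as $n\to\infty$, uniformly over good outcomes.*

*(a) If $\tau\ge L^{11}$, then (4) holds.*

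*(b) If $\tau\le L^{12}$, then each index in $B\setminus B'$ has one of the $L^{10}$ smallest positive $\ell_i$, and each index in $B'\setminus B$ has one of the $L^{10}$ smallest positive $\sigma_i$.*

*(c) If $\theta\to0$, then $D\sim1/t'$.*

*Proof.* It suffices to consider a sequence of good outcomes and pass to subsequences. Assume that $\theta\to\theta_0$ and $K/n\to\delta_0$.

**Case 1: $\delta_0>0$.** By (15), any $\delta_0n/2$ or more of the $g_i$ have empirical variance bounded away from zero. On $B'\setminus B$ we have $y_i'=p_0+p_1(t-g_i)$, and on $B\setminus B'$ we have $v_i=-p_2(g_i-t)$. Since $|y'|^2,|v|^2\le Cn$, the parameters $p_0,p_1,p_2$ are bounded. We may assume that they converge, and we keep the same letters for their limits.

Put
$$w_\infty=G'-p_0-p_1(G-\kappa)_-+p_2(G-\kappa)_+ .$$
Counting $B'$ and $B'\setminus B$ gives
$$\alpha\,\mathbb P(w_\infty>0)=1,\qquad\alpha\,\mathbb P(w_\infty>0,\ G<\kappa)=\delta_0 .$$
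Orthogonality gives $v^Tg=\hat v^T\hat\ell+d_1(h-b)+d_2z=o(n)$. By (16) and Gaussian integration by parts,
$$0=\alpha\,\mathbb E\,G\big[(w_\infty)_+-p_2(G-\kappa)_+\big]=p_1\delta_0+p_2(1-\delta_0)-p_2 .$$
Hence $p_2=p_1=\cot\psi$, where $\psi\in(0,\pi)$ is the limiting angle between $x$ and $x'$.

It follows that $w_\infty=G_\psi/\sin\psi-\lim t'$. The two counts now give $t'\sin\psi\to\kappa$ and $\delta_0=\delta(\psi)$. Both $|x|$ and $|x'|$ tend to $1/\kappa$, so $D\to(2/\kappa)\sin(\psi/2)$.

Next, $|\hat\ell'|^2=|\hat v+p_2\hat\ell|^2\sim n/\sin^2\psi$, while $|\ell'|^2\sim nF(0)/\sin^2\psi$. Subtracting gives $b'\sim\beta\sqrt n/\sin\psi$. The relation
$$\ell^T\ell'+bb'\cos\theta=\hat\ell^T\hat\ell'=p_2n+o(n)$$
becomes (3) at $\theta_0$. So $\theta_0>0$ and $\psi=\psi_{\theta_0}$, which proves (4) in this case.

**Case 2: $\delta_0=0$.** On $B\cap B'$ we have $y'_i=p_0$, so $p_0$ is bounded. By (8), the entering and leaving constraints are the points in the wedges
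$$\Delta_1=\{g<t,\ g'-p_0>p_1(t-g)\},\qquad\Delta_2=\{g>t,\ p_0-g'>p_2(g-t)\}.$$
Each wedge contains $K=o(n)$ points, so $p_1,p_2\to+\infty$. Put $k_j=\rho n/(\sqrt{2\pi}\,p_j)$. We have
$$m\gamma(\Delta_1)=\frac m{p_1}\int_0^\infty\varphi(t-s/p_1)\,\bar\Phi(p_0+s)\,ds\asymp k_1,\tag{18}$$
and similarly $m\gamma(\Delta_2)\asymp k_2$. Thus $k_j\le C(K+L^2)$ by (15).

Since $|d_1|,d_2\le C\sqrt n$, equations (7) and (17) show that $\theta\to0$ and
$$d_2\sim p_2b\,\theta\sim\frac{\tau}{\sqrt{2\pi}\,k_2}.\tag{19}$$

We next bound $p_0$. For an entering index, the nonnegative numbers $p_1\sigma_i$ and $\ell_i'$ add up to $|g_i'-p_0|$. For a leaving index, the same holds for $p_2\ell_i$ and $\sigma_i'$. Integrating (15) over the level sets of $|g'-p_0|$ within each wedge gives
$$\sum_{i\in B\triangle B'}\big(1+|g_i'-p_0|^2\big)\le C\sum_{j=1}^2\big(k_j+L^3\sqrt{k_j}+L^4\big)\le C(K+L^6).$$
Consequently,
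$$p_1\sigma^T\ell'+p_2\ell^T\sigma'\le C(K+L^6).\tag{20}$$

Set $r=K/\sqrt n+L^3$. We have $v_i=g_i'-p_0$ on $B\cap B'$ and $v_i=0$ outside $B\cup B'$. On $B\triangle B'$ we have $|v_i|\le|g_i'-p_0|$. Also $\sum_{i\in B}g_i'=O(L^3\sqrt n)$ by (16). Therefore
$$\mathbf 1^Tv=-np_0+O(r\sqrt n).$$
By (9) and $|\zeta|\le L$, both $h'$ and $d_1$ equal $p_0S/b+O(r)$. Substituting into (10) yields
$$p_0\,(Sh/b+tn)=O(r\sqrt n).$$
Hence $p_0=O(r/\sqrt n)=o(1)$, $\mathbf 1^Tv=O(r\sqrt n)$, and $d_1,h'=O(r)$. As $x'-x=(u'-p_0u/t)/t'$, we obtain
$$D\sim1/t'\sim1/(\kappa p_1).\tag{21}$$
Since $r^2=o(K)+O(L^6)$, equation (11) reduces to
$$d_2\big(d_2+O(L)\big)=p_1\sigma^T\ell'+p_2\ell^T\sigma'+o(K)+O(L^6).\tag{22}$$

Suppose that $K\ge L^7$. Since $p_0\to0$, (15) and (18) give $k_1\sim k_2\sim K$. Apply (16) with $f=p_1(t-g)$ and $f'=g'-p_0-f$. The sets involved lie in $\Delta_1$, and they contain no points once $s$ or $s'$ exceeds $2L$. So (15) gives
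$$p_1\sigma^T\ell'=\frac m{p_1}\int_0^\infty\!\!\int_0^\infty ss'\,\varphi(t-s/p_1)\,\varphi(p_0+s+s')\,ds\,ds'+O(L^3\sqrt K)\sim\frac K3,$$
because $\iint ss'\varphi(s+s')\,ds\,ds'=1/(3\sqrt{2\pi})$. In the same way, $p_2\ell^T\sigma'\sim K/3$. Thus $d_2^2\sim2K/3$ by (22). Together with (19) and (21), this proves (5) whenever $K\ge L^7$.

For any $K$, (19), (20) and (22) give $\tau\le C(K+L^6)^{3/2}$. So $\tau\ge L^{11}$ forces $K\ge L^7$, and (a) follows.

Under the hypothesis of (b) or (c), only Case 2 can occur. Then (21) proves (c). If $\tau\le L^{12}$, then either $K<L^7$ or (5) holds, so $K\le CL^8$. Every exchanged index satisfies $|g_i-t|\le2L/p_j$ for the corresponding $j$. By (15), these strips contain at most $CL(K+L^2)\le CL^9$ points. This proves (b). ∎

### 4) Reaching the smallest scales

Lemma 4(b) leads to the following *local program* of size $J$. Let $\Lambda,\Sigma\in\mathbb R^J$ list the first $J$ points of two unit-rate Poisson processes on $\mathbb R_+$. Let $W$ be a $J\times J$ standard Wishart matrix with $J+2$ degrees of freedom. These three objects are independent. Given them, let $\mu\in\mathbb R^J$ and the rows of $M\in\mathbb R^{J\times J}$ be iid $N(0,W^{-1})$. Consider
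$$\min_{s\ge0}\ (\Lambda+\tau\mu)^Ts\qquad\text{subject to}\qquad\Sigma+Ms\ge0.\tag{23}$$
For its minimizer $s$, put
$$\mathcal K_J(\tau)=|\mathrm{supp}\,s|,\qquad\mathcal D_J(\tau)=(s^TW^{-1}s)^{1/2}.$$
Both are set to $\infty$ if (23) is unbounded. In the original problem, put $\mathcal D=\rho nt/t'$, with $\mathcal D=K$ when $K\in\{0,\infty\}$.

**Lemma 5** (Local program). *For large $n$, $\tau\le L^{12}$ and $L^{10}\le J\le2L^{10}$, the laws of $(K,\mathcal D)$ and $(\mathcal K_J(\tau),\mathcal D_J(\tau))$ are within $n^{-1/3}$ in total variation.*

*Proof.* Let $I$ list the indices of the $J$ smallest positive $\ell_i$, in increasing order of $\ell_i$. Let $I'$ do the same for $\sigma$. Let $U$ consist of the columns of $A_B^{-1}$ indexed by $I$.

In the program with cost $c'$, turn the constraints in $B\setminus I$ into equalities and drop those outside $B\cup I'$. By Lemma 4(b), outside a negligible event, $x'$ remains feasible and $\lambda'$ still certifies that it is the unique optimizer. This is also true when $K=0$.

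Parametrize the restricted program by $x-Us/(\rho nt)$. It takes the form (23), with output $(K,\mathcal D)$ and data
$$\Lambda=\frac{\rho\beta n^{3/2}\theta}{b\tan\theta}\,\ell_I,\quad\Sigma=\rho n\,\sigma_{I'},\quad\mu=U^T\tilde c,\quad M=A_{I'}U,\quad W^{-1}=U^T(\mathrm{Id}-uu^T)U .$$
We show that these data have the required law up to a total variation error $O(L^C/\sqrt n)$. By the typicality of $g$, we may restrict to (17) and to $\max\ell_I,\max\sigma_{I'}\le L^{11}/n$.

*The Poisson points.* The law (14) can be described as follows. Give $(t,b)$ the measure
$$2t\,\mathbb P\big(\mathrm{Bin}(m,\bar\Phi(t))=n\big)\,dt\,db.$$
Draw the $n$ positive $\ell_i$ and the $m-n$ positive $\sigma_j$ independently, with densities $\varphi(t+\cdot)/\bar\Phi(t)$ and $\varphi(t-\cdot)/\Phi(t)$. Then reweight by
$$q(S)=(n+S^2/b^2)\,\varphi(tS/b-b).$$
The window (17) for $(t,b)$ has measure $O(L^4/n)$. On it, $q$ is bounded by $Cn$ and is $C\sqrt n$-Lipschitz.

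Before reweighting, and given $\ell_I$, the other $n-J$ multipliers are iid copies conditioned to exceed $\max\ell_I$. By log-concavity, each can be coupled to an unconditioned copy within distance $\max\ell_I$. So $S$ is within $L^{11}$ of a sum $S_0$ of $n-J$ unconditioned copies. Replacing $q(S)$ by $\mathbb Eq(S_0)$ therefore changes the law of $(t,b,\ell_I,\sigma_{I'})$ by $O(L^{15}/\sqrt n)$.

After this replacement, given $(t,b)$, the vectors $\ell_I$ and $\sigma_{I'}$ are lowest order statistics of independent iid samples. On the restricted range, each has density
$$\big(1+O(L^C/\sqrt n)\big)(\rho n)^Je^{-\rho ns_J}\qquad\text{at } s_1<\dots<s_J.$$
Since $\Lambda=(1+O(L^3/\sqrt n))\rho n\,\ell_I$, with a factor determined by $b$, the claim holds for $(\Lambda,\Sigma)$.

*The matrices.* Condition on $(B,x,\lambda,y,b)$ and use Lemma 2. Write $H_B=Q^{1/2}\Xi$ and $f=Q^{-1/2}\mathbf 1$, so that $|f|\ge\sqrt n$. Let the columns of $O$ form an orthonormal basis of $f^\perp$.

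The determinant weight depends only on $X=O^T\Xi$ and is proportional to $\det XX^T$. Hence $XX^T$ is standard Wishart of dimension $n-1$ with $n+1$ degrees of freedom. The vector $\eta=\Xi^Tf/|f|$ is standard normal and independent of $X$.

Split $U$ into its row $U_0$ along $u$ and the remaining block $U_1$. Let $E_I$ consist of the columns of the identity indexed by $I$. Solving $A_BU=E_I$ gives
$$U_1=X^{-1}R,\qquad t|f|\,U_0=a^T-\eta^TU_1,$$
where
$$R=O^TQ^{-1/2}E_I,\qquad a=\frac{\mathbf 1+(\mathbf 1^T\lambda)\lambda_I}{|f|}.$$
Since $\mathbf 1^T\lambda=O(\sqrt n)$ and $\max\lambda_I\le L^Cn^{-3/2}$, we have
$$R^TR=\mathrm{Id}+\lambda_I\lambda_I^T-aa^T=\mathrm{Id}+O(J/n).$$

If $Y$ is standard Wishart of dimension $p$ with $k$ degrees of freedom, then $(R^TY^{-1}R)^{-1}$ is Wishart with $k-p+J$ degrees of freedom and scale $(R^TR)^{-1}$ [17, Thm 3.2.11]. Thus $W=(U_1^TU_1)^{-1}$ has $J+2$ degrees of freedom, and its law is within $O(L^C/n)$ of the standard one.

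Given also $U$ and $z$, the rows of $M$ and the vector $\mu^T$ are independent Gaussians with covariance $W^{-1}$. Their means are $y_jU_0$ and $zU_0$. The vector $\eta^TU_1W^{1/2}$ is standard normal in $\mathbb R^J$, so $|U_0W^{1/2}|\le L^C/\sqrt n$ outside a negligible event. Removing the means therefore costs $O(L^C/\sqrt n)$. ∎

We can now state the main result.

**Theorem 1** (Exchanged constraints at all scales). *For each $\tau\ge0$, the law of $\mathcal K_J(\tau)$ converges as $J\to\infty$ to a probability law $\nu_\tau$ on $\{0,1,2,\dots\}$, and*
$$\nu_\tau(0)=\mathbb E\exp\Big(-\frac{\tau}{\sqrt{2\pi}\,\chi_3}\Big).\tag{24}$$
*Let $m/n\to\alpha>2$, and let $c,c'$ be deterministic unit vectors at an angle $\theta=\theta_n\in(0,\pi]$. Put $\tau=\rho\beta n^{3/2}\theta$.*

*(i) If $\tau\to\tau_0<\infty$, then the law of $K$ converges to $\nu_{\tau_0}$.*

*(ii) If $\tau\to\infty$, then in probability*
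$$K\sim n\,\delta(\psi_\theta),\qquad D\sim\frac2\kappa\sin\frac{\psi_\theta}2 .$$
*In particular, $K\sim(3\tau^2/4\pi)^{1/3}$ throughout the range $n^{-3/2}\ll\theta\ll1$.*

*Proof.* **The limit law.** The case $\tau=0$ is trivial, so let $\tau>0$. Apply Lemma 5 in dimension $n_J=\lfloor\exp(J^{1/10})\rfloor$, with sizes $J$ and $J+1$. For large $J$, it gives
$$d_{TV}\big((\mathcal K_J,\mathcal D_J),(\mathcal K_{J+1},\mathcal D_{J+1})\big)\le2n_J^{-1/3}\tag{25}$$
whenever $n_J^{-1/3}\le\tau\le(\log n_J)^{12}$. These bounds are summable, so $\nu_\tau$ exists. Lemma 5 and (6) show that it puts no mass at infinity. They also prove (i) for Gaussian costs with $\tau$ held constant.

The vector $\mu$ has density proportional to $(1+|\mu|^2)^{-(J+3)/2}$. It is thus distributed as a standard normal vector divided by an independent $\chi_3$ variable. Almost surely, $\mathcal K_J=0$ exactly when $\Lambda_i+\tau\mu_i>0$ for all $i\le J$. Given $\chi_3$, the number of violations along the whole Poisson process is Poisson with mean $\tau/(\sqrt{2\pi}\,\chi_3)$. This proves (24).

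**Part (ii) for Gaussian costs.** If $x$ is optimal at angle $\theta$, then it is optimal at every smaller angle, because its normal cone is convex. Hence $\limsup\mathbb P(K=0)\le\nu_{\tau_0}(0)$ for every fixed $\tau_0$, and $\mathbb P(K=0)\to0$ by (24). Lemma 4(a) now settles the range $\tau\ge L^{11}$.

Suppose that $\tau\to\infty$ with $\tau<L^{11}$. Let $n'$ be the least integer with $(\log n')^{12}\ge\tau$. Then $n'\le n$, $n'\to\infty$, and eventually $\tau\ge(\log n')^{11}$. Consider the problem in dimension $n'$ with the same value of $\tau$. By the case just settled and Lemma 4(c), it satisfies
$$K\sim(3\tau^2/4\pi)^{1/3},\qquad\mathcal D\sim\sqrt{2\pi}\,K.$$
Apply Lemma 5 in dimensions $n'$ and $n$, and (25) at all intermediate sizes $J$. The laws of $(K,\mathcal D)$ in the two dimensions then differ by $o(1)$ in total variation. So the same asymptotics hold in dimension $n$, and Lemma 4(c) turns them into (5).

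**Deterministic costs.** For costs independent of $A$, rotational invariance shows that the law of $(K,D)$ depends only on the law of their angle. Gaussian costs with parameter $\vartheta$ form an angle $\Theta(\vartheta)$, and $\Theta(\vartheta)/\vartheta\to1$ in probability.

Fix a small $\epsilon>0$ and choose two angles as follows.

- In case (i), let $\bar\theta$ and $\vartheta$ correspond to $\tau=\tau_0$ and $\tau=\epsilon$.
- In case (ii), let $\bar\theta=(1-\epsilon/2)\theta$ and $\vartheta=\epsilon\theta$.

Rotate $c$ toward $c'$ by an independent copy of $\Theta(\bar\theta)$, and call the result $\bar c$. With probability tending to one, the angle between $\bar c$ and $c'$ is at most $\vartheta$. Take an independent copy of $\Theta(\vartheta)$, which lies in $[\vartheta/2,\pi/2]$ with probability tending to one. On these events we can choose a unit vector $c''$, independently of $A$, at that angle from both $\bar c$ and $c'$.

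The results for Gaussian costs apply to the pairs $(c,\bar c)$, $(\bar c,c'')$ and $(c'',c')$. Both $K$ and $D$ obey the triangle inequality. In case (i), the last two pairs have $K=0$ with probability at least $2\nu_\epsilon(0)-1-o(1)$. In case (ii), they contribute a relative error $O(\epsilon^{2/3})$, because $\delta(\psi_\theta)\asymp\psi_\theta\asymp\theta^{2/3}$. Moreover, the ratios of the right-hand sides of (4) at $\bar\theta$ and $\theta$ tend to one as $\epsilon\to0$, uniformly in $\theta$. Letting $\epsilon\to0$ completes the proof. ∎

The mean width averages the optimal value over directions. Averaging the optimizer instead gives the Steiner point $\mathrm{St}(P)=\mathbb E_c\,x(c)$, with $c$ uniform on the sphere.

**Corollary 1** (Steiner point). *In probability, $|\mathrm{St}(P)|^2\to\kappa^{-2}\cos\psi_{\pi/2}>0$.*

*Proof.* For independent Gaussian $c,c'$ we have $|\mathrm{St}(P)|^2=\mathbb E_{c,c'}\,x(c)^Tx(c')$. By (17) and (4) at $\theta=\pi/2$, the integrand tends in probability to $\kappa^{-2}\cos\psi_{\pi/2}$. It is bounded on the event (6). Finally, $\cos\psi_{\pi/2}=F(\psi_{\pi/2})>0$ by (3). ∎

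The next corollary shows that nearly all exchanges made by the shadow-vertex method cancel each other.

**Corollary 2** (Shadow-vertex paths). *Let $\Pi$ be the number of changes of the optimal basis along the arc from $c$ to $c'$. If $\tau\to\infty$, then $K/\Pi^{2/3}$ is bounded in probability, and $K/\Pi\to0$ in probability.*

*Proof.* Choose $\lfloor\tau/\tau_0\rfloor$ disjoint subarcs, each with parameter $\tau_0$. By Theorem 1(i) and Markov's inequality, at least half of them contain a change, with probability at least $1-2\nu_{\tau_0}(0)-o(1)$. Since $\nu_{\tau_0}(0)\to0$ as $\tau_0\to\infty$, the ratio $\tau/\Pi$ is bounded in probability. By Theorem 1(ii), $K\le C\tau^{2/3}$ with probability tending to one. ∎

### 3.1 Numerical values

The table evaluates the formulas above and involves no simulation. The last column applies for $n^{-3/2}\ll\theta\ll1$. The values of $\xi$ at $\alpha=20$ and $\alpha=40$ agree with Table 1 of [18].

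| $\alpha$ | $\kappa$ | $\xi$ | $\tau/(n^{3/2}\theta)$ | $\lim K/(n\theta^{2/3})$ |
|---|---|---|---|---|
| 4 | 0.6745 | 0.9405 | 0.806 | 0.537 |
| 10 | 1.2816 | 0.6078 | 1.367 | 0.764 |
| 20 | 1.6449 | 0.5040 | 1.710 | 0.887 |
| 40 | 1.9600 | 0.4391 | 2.012 | 0.989 |

## 4 Conclusion

The optimal basis of a Gaussian linear program first changes when the cost vector turns by an angle of order $n^{-3/2}$. At that scale, the number of exchanged constraints is governed by the local program (23). Beyond it, the number grows as $(3\tau^2/4\pi)^{1/3}$ until the angle is of order one, where (2) takes over. At all vanishing angles, the ratio $m/n$ enters only through $\tau$.

Three questions remain open: the fluctuations of $K$ as $\tau\to\infty$, general right-hand sides, and non-Gaussian entries. The last would need a new argument, since Lemmas 2 and 3 rely on exact Gaussian densities.

## References

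[1] P. Abdalla, R. Vershynin, G. Zou. Feasibility correction in linear programs. arXiv:2609.36192.

[2] D. Aldous, A. G. Percus. Scaling and universality in continuous length combinatorial optimization. *Proc. Natl. Acad. Sci. USA* 100, 2003.

[3] J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[4] E. Bach, S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197.

[5] M. Bakhshi, J. Ostrowski, K. Tikhomirov. On the optimal objective value of random linear programs. arXiv:2401.17530.

[6] P. C. Bellec, T. Koriyama. Asymptotics of resampling without replacement in robust and logistic regression. arXiv:2404.02070.

[7] A. Ben-Hur, J. Feinberg, S. Fishman, H. T. Siegelmann. Probabilistic analysis of a differential equation for linear programming. arXiv:cs/0110056.

[8] K. H. Borgwardt. *The Simplex Method: A Probabilistic Analysis*. Springer, 1987.

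[9] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

[10] M. Celentano, A. Montanari. CAD: Debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172.

[11] S. Franz, G. Parisi. The simplest model of jamming. arXiv:1501.03397.

[12] M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

[13] M. P. Friedlander, S. Kubal, Y. Plan, M. S. Scott. Average-case thresholds for exact regularization of linear programs. arXiv:2510.13083.

[14] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[15] M. Klatt, A. Munk, Y. Zemel. Limit laws for empirical optimal solutions in random linear programs. *Ann. Oper. Res.* 315, 2022.

[16] S. Liu, F. Bunea, J. Niles-Weed. Asymptotic confidence sets for random linear programs. arXiv:2302.12364.

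[17] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[18] M. Stojnic. Exact objectives of random linear programs and mean widths of random polyhedrons. arXiv:2403.03637.

[19] M. Wyart. Marginal stability constrains force and pair distributions at random close packing. *Phys. Rev. Lett.* 109, 2012.
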